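\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts}

\title{Non-Existence of Uniform Equilibria \\ in Repeated Games with Two Informed Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\maketitle

\begin{abstract}
We construct a finite three-player repeated game with incomplete information on one side that has no uniform equilibrium. There are four states, two players know the true one, and all actions are observed. This answers in the negative the existence question studied by Renault (2001), who proved existence for two states.

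For small $\varepsilon$, the game has no uniform $\varepsilon$-equilibrium either, even if its payoffs and prior are slightly perturbed or if public cheap talk is added. The proof rests on inequalities satisfied by the likelihood ratios of the informed players' strategies.

We finally show that, in this example, partial monitoring restores existence: it is enough to add payoff-irrelevant moves that the uninformed player does not see.

\bigskip

\textsl{Key Words:} Repeated Games, Incomplete Information, Uniform Equilibrium, Cheap Talk, Partial Monitoring
\end{abstract}

\section*{Introduction}

In a repeated game with incomplete information on one side, a state is drawn once and told to all players but one. With two players, these games are very regular. In the zero-sum case they have a value (Aumann \& Maschler \cite{AM}), and the uninformed player can guarantee it with Blackwell's approachability \cite{Blackwell}. This construction is due to Kohlberg \cite{Kohlberg}; Perchet \cite{Perchet} derived it, for general signals, from his characterization of approachable convex sets under partial monitoring.

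In the non-zero-sum case, the same strategies serve as punishments and the main question, raised by Aumann, Maschler \& Stearns (see \cite{AM}), is whether equilibria exist. Sorin \cite{Sorin} proved that they do for two states, and Simon, Spie\.z \& Toru\'nczyk \cite{SST95} for any finite number of states. Renault \cite{Renault00} and Simon, Spie\.z \& Toru\'nczyk \cite{SST02} extended this to large classes of signals. The classical games without equilibrium \cite{AM,SorinZamir} are of another kind: each player knows something that his opponent ignores.

\medskip

With three or more informed players, existence is easy because a liar is outvoted. The remaining case is that of two informed players. When they contradict each other, the third player cannot tell who is lying; and a plan in which only one of them speaks may be unacceptable to the other. Renault \cite{Renault01} proved that, with two states, there is always either a completely revealing equilibrium or a joint plan equilibrium by one of the informed players. He also showed that, with more states, both kinds may be missing. To our knowledge, it has remained open whether a longer exchange of information always yields an equilibrium.

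\medskip

We prove in section \ref{secproofs} that it does not. In a game with four states and full monitoring, there is $\varepsilon_0>0$ such that every strategy profile is an $\varepsilon_0$-equilibrium of only finitely many of the finitely repeated games. Consequently, if every informed player has at least two actions and monitoring is full, three is the only number of players for which existence can fail.

The difficulty is that the informed players may talk simultaneously and forever, and that each may denounce the other. We do not try to describe these exchanges. We show in section \ref{seclik} that the limit likelihood ratios of any approximate equilibrium satisfy a system of inequalities, and we then choose payoffs for which this system has no solution. Some of the inequalities express that a player does not gain by imitating another of his types. Others express that he does not gain by \textsl{exaggerating} the difference between himself and another type.

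\medskip

Perchet \cite{Perchet} gave an example in which a property of games with full monitoring, Blackwell's dichotomy, is destroyed by partial monitoring. Section \ref{secpm} shows that the opposite happens in our example, which has an equilibrium once suitable moves are hidden from the uninformed player.

\section{Uniform equilibria}\label{secmodel}

Consider the following three-player game $\Gamma$. A state $k$ is drawn from a finite set $K$ according to a known prior. It is told to Players 1 and 2, but not to Player 3. At each stage $n\geq1$, the players simultaneously choose $i_n\in I$, $j_n\in J$ and $y_n\in Y$, where these three sets are finite. Their payoffs are $a^k(i_n,j_n,y_n)$, $b^k(i_n,j_n,y_n)$ and $c^k(i_n,j_n,y_n)$. Actions are observed and payoffs are not. Payoff functions are extended linearly to probabilities over action profiles.

Let $H=\bigcup_{t\geq0}(I\times J\times Y)^t$ be the set of finite histories. A strategy of Player 1 is a family $\sigma=(\sigma^k)_{k\in K}$ of mappings from $H$ to $\Delta(I)$. A strategy $\tau=(\tau^k)_{k\in K}$ of Player 2 is defined similarly, and a strategy $\nu$ of Player 3 is a mapping from $H$ to $\Delta(Y)$. We denote by $\Gamma_T$ the game in which each player receives his expected average payoff over the first $T$ stages. Games with any number $m\geq2$ of players, all informed but one, are defined in the same way.

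\begin{definition}
\begin{itemize}
\item[i)] A strategy profile is a uniform $\varepsilon$-equilibrium if it is an $\varepsilon$-Nash equilibrium of $\Gamma_T$ for all $T$ large enough.
\item[ii)] It is a uniform equilibrium if it is a uniform $\varepsilon$-equilibrium for every $\varepsilon>0$ and its payoffs in $\Gamma_T$ converge.
\end{itemize}
\end{definition}

A \textsl{cheap talk extension} of $\Gamma$ is obtained by replacing each action set by its product with a finite set of messages. Messages are publicly observed and do not affect payoffs. The game $\Gamma$ is one of its own extensions.

\subsection{Known cases}

\begin{theorem}[Simon, Spie\.z \& Toru\'nczyk \cite{SST95}]\label{thsst}
Every two-player game with incomplete information on one side and full monitoring has a uniform equilibrium.
\end{theorem}

\begin{theorem}[Renault \cite{Renault01}]\label{threnault}
If there are two states, the three-player game $\Gamma$ has a uniform equilibrium.
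\end{theorem}

The case of $m\geq4$ players is well known. If every informed player has at least two actions, they all announce the state during the first stages. Everybody then plays forever a fixed Nash equilibrium of the one-shot game of the state announced by the majority. A single player cannot change this majority, so this is a uniform equilibrium.

\subsection{Two informed players}

The following theorem is the main result of the paper.

\begin{theorem}\label{thmain}
There exist $\varepsilon_0>0$ and a finite three-player game $\Gamma$, with four equally likely states and two actions for each informed player, that has the following property. In every cheap talk extension of $\Gamma$, each strategy profile is an $\varepsilon_0$-Nash equilibrium of the $T$-stage game for only finitely many $T$.

In particular, $\Gamma$ has no uniform $\varepsilon_0$-equilibrium and no uniform equilibrium.
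\end{theorem}

In this game, the payoff of Player 3 depends only on the state and on his own action.

\begin{corollary}\label{cormain}
\begin{enumerate}
\item For every $K$ with $|K|\geq4$, there are action sets, some $\varepsilon>0$ and a nonempty open set of payoffs and priors for which the three-player game has no uniform $\varepsilon$-equilibrium.
\item Let $m\geq2$. Consider the $m$-player games with full monitoring in which all players but one are informed, and every informed player has at least two actions. They all have a uniform equilibrium if and only if $m\neq3$.
\end{enumerate}
\end{corollary}

\section{Likelihood ratios}\label{seclik}

In this section the prior is uniform, $\kappa=|K|$, and $c^k$ depends only on the action of Player 3. Let $\mathcal F=\{f\in\R_+^K;\ \sum_kf_k=\kappa\}$. We call $\Phi:\R_+^K\to\R_+$ a \textsl{gauge} if it is continuous, positively homogeneous and subadditive, and if $\Phi(1,\dots,1)=1$.

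\begin{proposition}\label{proplik}
Assume that some strategy profile is an $\varepsilon$-Nash equilibrium of $\Gamma_T$ for infinitely many $T$. Then there exist random variables $f,g\in\mathcal F$ and $z\in\Delta(I\times J\times Y)$ such that, with $x_k=f_kg_k$, the following holds for all $k,l\in K$.
\begin{itemize}
\item[i)] $\E[f_kg_l]=1$.
\item[ii)] $\E\big[a^k(z)\,(f_l-f_k)\,g_k\big]\leq\kappa\varepsilon$.
\item[iii)] If $a^k\leq0$, then $\E\big[a^k(z)\,(\Phi(f)-f_k)\,g_k\big]\leq\kappa\varepsilon$ for every gauge $\Phi$.
\item[iv)] If $a^k(i,\cdot,\cdot)\geq\gamma$ for some $i\in I$, then $\E\big[x_k\,(\gamma-a^k(z))^+\big]\leq\kappa\varepsilon$.
\item[v)] $\E\big[\max_{y\in Y}\sum_{k}x_kc^k(y)-\sum_kx_kc^k(z)\big]\leq\kappa\varepsilon$.
\end{itemize}
Properties ii), iii) and iv) also hold for Player 2, with $b^k$ and $J$ in place of $a^k$ and $I$, and with $f$ and $g$ exchanged.
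\end{proposition}

In words, $f_k$ and $g_k$ measure how likely the observed behavior of Players 1 and 2 is in state $k$. The limit posterior of Player 3 is proportional to $x$, and $z$ is the long-run distribution of actions. The use of limit posteriors goes back to Aumann \& Maschler \cite{AM} and Hart \cite{Hart}. The factorization (\ref{eqrect}) below is the rectangle property of communication complexity \cite{KN}. Letting the two informed players behave as in two different states is also the idea behind the joint punishment conditions of Renault \cite{Renault01} and H\"orner, Lovo \& Tomala \cite{HLT}.

\medskip

\textbf{Proof.} Let $(\sigma,\tau,\nu)$ be the profile. For a history $h=(i_n,j_n,y_n)_{n\leq t}$ with initial segments $h_n$, let $\varphi_k(h)=\prod_{n\leq t}\sigma^k(h_{n-1})(i_n)$. Define $\psi_k(h)$ from $\tau^k$ and $\chi(h)$ from $\nu$ in the same way. The law $\PP_{kl}$ of the play under $(\sigma^k,\tau^l,\nu)$ satisfies
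\begin{equation}\label{eqrect}
\PP_{kl}(h)=\varphi_k(h)\,\psi_l(h)\,\chi(h).
\end{equation}
We work under $\PP=\kappa^{-2}\sum_{k,l}\PP_{kl}$. Thus $\PP(h)=\overline\varphi(h)\overline\psi(h)\chi(h)$, where a bar denotes the average over $K$. Let $\mathcal H_t$ be the $\sigma$-field generated by the first $t$ stages, and define, $\PP$-almost surely,
\[
f^t=\varphi(h_t)/\overline\varphi(h_t)\in\mathcal F,\qquad g^t=\psi(h_t)/\overline\psi(h_t)\in\mathcal F.
\]
On $\mathcal H_t$, the densities of $\kappa^{-1}\sum_l\PP_{kl}$, $\kappa^{-1}\sum_k\PP_{kl}$ and $\PP_{kl}$ are $f^t_k$, $g^t_l$ and $f_k^tg_l^t$. These are bounded martingales. Hence $f^t$ and $g^t$ converge almost surely and in $L^2$ to some $f$ and $g$, and $\PP_{kl}$ has density $f_kg_l$. This proves i).

Let $z_T$ be the empirical distribution of the first $T$ action profiles. Among the horizons at which the profile is an $\varepsilon$-equilibrium, choose a sequence along which $z_T$ converges weakly in $L^2(\PP)$ to some $z$. This limit takes its values in $\Delta(I\times J\times Y)$, which is closed and convex. Along this sequence,
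\begin{equation}\label{eqweak}
\E[\xi_T\,u(z_T)]\longrightarrow\E[\xi\,u(z)]\quad\text{if $u$ is linear and $\xi_T\to\xi$ in $L^2$.}
\end{equation}
In particular, the payoff of Player 1 in state $k$ tends to $\E[x_ka^k(z)]$. As this state has probability $1/\kappa$, no deviation increases his payoff in it by more than $\kappa\varepsilon$.

\medskip

\textbf{Imitation:} Playing $\sigma^l$ in state $k$ yields $\E[f_lg_ka^k(z)]$ in the limit, which proves ii).

\medskip

\textbf{Exaggeration:} Denote by $\varphi(h,i)$ the vector $(\varphi_l(h)\sigma^l(h)(i))_{l\in K}$, so that $\sum_i\varphi(h,i)=\varphi(h)$. Define a strategy $\sigma'$ by
\[
\sigma'(h)(i)=\frac{\Phi(\varphi(h,i))}{\sum_{i'\in I}\Phi(\varphi(h,i'))},
\]
and arbitrarily if the denominator is zero. Let $\varphi'(h)$ be the corresponding product of probabilities. We claim that $\varphi'(h)\leq\Phi(\varphi(h))$ for every $h$. Both sides equal 1 at the empty history. If the claim holds at $h$, then $\varphi'(h)\leq\sum_{i'}\Phi(\varphi(h,i'))$ by subadditivity. Therefore $\varphi'(h)\sigma'(h)(i)\leq\Phi(\varphi(h,i))$, which is the claim at the successors of $h$.

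By homogeneity, the law of the first $T$ stages under $(\sigma',\tau^k,\nu)$ has a density at most $\Phi(f^T)g_k^T$ with respect to $\PP$. Since $a^k\leq0$, playing $\sigma'$ in state $k$ yields at least $\E[\Phi(f^T)g_k^Ta^k(z_T)]$. Property iii) follows from (\ref{eqweak}).

\medskip

\textbf{Individual rationality:} Fix $t$ and let $U_t=\E_{kk}[a^k(z)\,|\,\mathcal H_t]$. Consider the deviation that follows $\sigma^k$, except that it plays $i$ forever after stage $t$ if $U_t<\gamma$. Its gain in state $k$ is at least $\E_{kk}[\one_{\{U_t<\gamma\}}(\gamma-a^k(z_T))]-O(t/T)$. Letting $T$ go to infinity gives $\E_{kk}[(\gamma-U_t)^+]\leq\kappa\varepsilon$. Since $U_t$ converges to $a^k(z)$ in $L^1(\PP_{kk})$, we obtain iv).

\medskip

\textbf{Player 3:} His payoff tends to $\kappa^{-1}\E[\sum_kx_kc^k(z)]$. He can instead follow $\nu$ up to stage $t$, and then play forever a best reply to his posterior. His payoff does not depend on the other players' actions, so this yields $\kappa^{-1}\E[\max_y\sum_kf_k^tg_k^tc^k(y)]$ in the limit. Letting $t$ go to infinity proves v). $\hfill\Box$

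\section{Proofs of the main results}\label{secproofs}

\subsection{The game}

The states are $K=\{1,2,3,4\}$ and the prior is uniform. They form two pairs, $V=\{1,2\}$ and $W=\{3,4\}$, and $k'$ denotes the other state in the pair of $k$. The action sets of the informed players are $I=V$ and $J=W$. Player 3 announces a belief in
\[
Y_N=\{y\in\Delta(K);\ Ny\in\mathbb Z^4\},
\]
and receives $c^k(y)=-\|y-e_k\|^2$, where $e_k$ is the Dirac mass at $k$. The game is denoted by $\Gamma^N$. The other payoffs do not depend on $N$, and we define them for every $y\in\Delta(K)$.

We describe $y$ by
\[
v=y_1+y_2,\qquad w=y_3+y_4=1-v,\qquad s=y_1-y_2,\qquad r=y_3-y_4,
\]
and we let $D=10\,(|s|+|r|+|v-w|)-1$ and
\[
d_1=\min\{1,\ D+s-r\},\qquad d_2=\min\{1,\ D+r-s\}.
\]
We also need two functions on $[0,1]$:
\[
\lambda(t)=\min\Big\{1,\ \frac t3+8t^2\Big\},\qquad B(t)=\frac{1-t}{t}\,\lambda(t)-\frac{\lambda(1-t)}{3},\qquad B(0)=0.
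\]
With the notation $d^-=(-d)^+$, define for $k\in V$ and $l\in W$
\begin{align*}
L_k&=\lambda(w)\Big(1-d_1^+\,(y_{k'}-y_k)^++d_1^-\,\one_{\{i\neq k\}}\Big), &
R_k&=\frac{B(v)\,v\,y_{k'}}{\max\{2y_1y_2,\ v^2/4\}},\\
L_l&=\lambda(v)\Big(1-d_2^+\,(y_{l'}-y_l)^++d_2^-\,\one_{\{j\neq l\}}\Big), &
R_l&=\frac{B(w)\,w\,y_{l'}}{\max\{2y_3y_4,\ w^2/4\}},
\end{align*}
with $R_k=0$ if $v=0$ and $R_l=0$ if $w=0$. The payoffs of the informed players are:
\begin{center}
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{Player 1}&\multicolumn{1}{c}{Player 2}\\
\cline{2-3}
$k\in V$&$a^k=-L_k$&$b^k=L_{k'}/3+R_k$\\
\cline{2-3}
$l\in W$&$a^l=L_{l'}/3+R_l$&$b^l=-L_l$\\
\cline{2-3}
\end{tabular}
\end{center}
The game is invariant under the exchange of Player 1 with Player 2 and of $V$ with $W$. This exchanges $(v,s,d_1)$ with $(w,r,d_2)$, and we refer to it as \textsl{the symmetry}.

\begin{lemma}\label{lemgame}
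\begin{itemize}
\item[i)] The function $B$ is continuous, positive on $(0,1)$ and zero at $0$ and $1$. All payoffs are continuous in $y$.
\item[ii)] If $d_1\leq0$ or $d_2\leq0$, then $\lambda(v)=\lambda(w)=1$, $|s|\leq v/4$, $|r|\leq w/4$, and $y$ has full support.
\item[iii)] Let $k\in V$. Then $L_k\geq0$ and $R_k\geq0$. Both are zero if $w=0$, and $L_k>0$ if $w>0$. If $i=k$, then $L_k\leq1$.
\item[iv)] For all $k\in V$ and $l\in W$, $a^l+b^k>0$.
\item[v)] If $v>0$ and $|s|\leq v/4$, then $R_k=B(v)\,v/(2y_k)$ for $k\in V$.
\end{itemize}
\end{lemma}

\textbf{Proof.} The function $\lambda$ vanishes only at 0, and equals 1 exactly on $[1/3,1]$. On $[0,1/3]$, $B(t)=t(23/3-8t)$. On $[1/3,2/3]$, $B(t)=(1-t)/t-1/3\geq1/6$. For $u\in[0,1/3]$,
\[
B(1-u)=u\Big(\frac1{1-u}-\frac19-\frac{8u}3\Big),
\]
and the bracket is positive since $1/9+8u/3\leq1$, with strict inequality at $u=0$. Moreover $0\leq R_k\leq4B(v)$ for $k\in V$, so $R_k$ is continuous at $v=0$. This proves i).

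If $d_1\leq0$ or $d_2\leq0$, then $9(|s|+|r|)+10|v-w|\leq1$. Hence $v,w\geq9/20$ and $|s|,|r|\leq1/9<9/80$, which gives ii). Point iii) follows from $d_1^+(y_{k'}-y_k)^+\leq v$ and $B(1)=0$. Since $v>0$ or $w>0$, point iii) and its symmetric version give $a^l+b^k\geq(L_{l'}+L_{k'})/3>0$. Finally, if $|s|\leq v/4$, then $2y_1y_2=(v^2-s^2)/2\geq v^2/4$, which gives v). $\hfill\Box$

\subsection{Proof of Theorem \ref{thmain}}

We prove that there exist $N_0$ and $\varepsilon_0>0$ such that $\Gamma^N$ has the required property for every $N\geq N_0$.

The idea is the following. The payoffs force Player 1 to influence only the coordinate $s$ of the posterior, and Player 2 only $r$. These two coordinates must then be centered and uncorrelated. On the other hand, individual rationality forbids the posteriors at which $d_1<0$ or $d_2<0$, among them the prior. No centered and uncorrelated distribution is carried by the posteriors that remain.

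\medskip

\textbf{Step 1: a limit system.} Assume that the statement is false. Then for every $n$ there are $N_n\geq n$, a cheap talk extension of $\Gamma^{N_n}$, and a profile that is a $1/n$-equilibrium for infinitely many horizons. Apply Proposition \ref{proplik} and replace $z$ by its marginal on payoff-relevant actions. We obtain a probability on the compact metric space
\[
\mathcal F\times\mathcal F\times\Delta\big(I\times J\times\Delta(K)\big).
\]
Let $(f,g,z)$ be distributed according to a weak limit point of these probabilities. The integrands in properties i) to iv) are continuous. In property v), the maximum over $Y_{N_n}$ converges uniformly to the maximum over $\Delta(K)$. So the limit satisfies the five properties with $\varepsilon=0$ and $Y=\Delta(K)$. In the rest of the proof, i) to v) refer to these properties, and $a^k,b^k,L_k,R_k$ are evaluated at $z$.

Let $|x|=\sum_kx_k$ and, if $x\neq0$, let $p=x/|x|$. In that case, $\sum_kx_kc^k(y)$ equals $-|x|\,\|y-p\|^2$ up to a term that does not depend on $y$. By v), almost surely on $\{x\neq0\}$, the marginal of $z$ on $\Delta(K)$ is the Dirac mass at $p$. On this event, $v,w,s,r,D,d_1,d_2$ denote the values of these functions at $p$. The event $\{x=0\}$ consists of plays that occur only after a deviation. We use no information about $z$ on it.

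By iv) and Lemma \ref{lemgame}.iii), $L_k\leq1$ almost surely on $\{x_k>0\}$. If $x\neq0$ and $d_1<0$, then Lemma \ref{lemgame}.ii) gives $x_1,x_2>0$ and $L_1+L_2=2+d_1^->2$, which is impossible. By symmetry,
\begin{equation}\label{eqir}
d_1\geq0\quad\text{and}\quad d_2\geq0\qquad\text{almost surely on }\{x\neq0\}.
\end{equation}
We finally introduce the event $M=\{x_1+x_2>0\text{ and }x_3+x_4>0\}$, on which Player 3 has excluded neither pair.

\medskip

\textbf{Step 2: imitation within a pair.} Let
\[
A=\frac13\sum_{k\in V}a^k\,(f_{k'}-f_k)\,g_k+\sum_{k\in V}b^k\,(g_{k'}-g_k)\,f_k .
\]
By ii), applied to both players, $\E[A]\leq0$. The terms $L_kf_{k'}g_k$ cancel, so
\[
A=\frac13(L_1-L_2)(x_1-x_2)+\sum_{k\in V}R_k\,(g_{k'}-g_k)\,f_k .
\]
If $x_1=x_2=0$, then $A=\sum_{k\in V}R_kf_kg_{k'}\geq0$.

Otherwise, (\ref{eqir}) gives $L_1-L_2=\lambda(w)\,d_1s$. Moreover $R_k=u\,x_{k'}$ for both $k\in V$, where $u\geq0$, and $u>0$ on $M$ by Lemma \ref{lemgame}.i). Hence
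\[
A=\frac13\,\lambda(w)\,d_1\,s^2\,|x|+u\,f_1f_2\,(g_1-g_2)^2\geq0 .
\]
Therefore $A=0$ almost surely. On $M$, this means that $d_1s=0$ and $f_1f_2(g_1-g_2)=0$. The first equality and Lemma \ref{lemgame}.ii) imply that $|s|\leq v/4$. So $x_1,x_2>0$, and the second equality gives $g_1=g_2$. Using the symmetry, we conclude that almost surely on $M$,
\begin{equation}\label{eqstep2}
d_1s=d_2r=0,\qquad |s|\leq\frac v4,\quad |r|\leq\frac w4,\qquad g_1=g_2,\quad f_3=f_4 .
\end{equation}

\medskip

\textbf{Step 3: no information about the pair is transmitted.} Define
\[
F_V=\frac{f_1+f_2}2,\quad F_W=\frac{f_3+f_4}2,\quad G_V=\frac{g_1+g_2}2,\quad G_W=\frac{g_3+g_4}2 .
\]
For $k\in V$, $\Phi_k(f)=(2f_k-F_W)^+$ is a gauge and $f_k-\Phi_k(f)=\min\{f_k,F_W-f_k\}$. Let
\begin{align*}
C_1&=\sum_{k\in V}L_k\,g_k\min\{f_k,\ F_W-f_k\}+\sum_{l\in W}a^l\,(F_V-f_l)\,g_l,\\
C_2&=\sum_{l\in W}L_l\,f_l\min\{g_l,\ G_V-g_l\}+\sum_{k\in V}b^k\,(G_W-g_k)\,f_k .
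\end{align*}
The first sum in $C_1$ has a nonpositive expectation by iii), and so does the second by ii). Thus $\E[C_1]\leq0$ and, by symmetry, $\E[C_2]\leq0$. We now compute these variables.

\smallskip

\textsl{On $M$.} By (\ref{eqir}) and (\ref{eqstep2}), $L_k=\lambda(w)$ and $g_k=G_V$ for $k\in V$, while $L_l=\lambda(v)$ and $f_l=F_W$ for $l\in W$. In particular,
\begin{equation}\label{eqmass}
x_1+x_2=2F_VG_V>0\quad\text{and}\quad x_3+x_4=2F_WG_W>0 .
\end{equation}
The symmetric version of Lemma \ref{lemgame}.v) and the definition of $B$ give
\[
\sum_{l\in W}a^lp_l=w\Big(\frac{\lambda(v)}3+B(w)\Big)=v\,\lambda(w),
\quad\text{so}\quad\sum_{l\in W}a^lx_l=2\lambda(w)F_VG_V .
\]
Let $q=F_W/F_V$ and $\theta=|f_1-f_2|/(2F_V)=|s|/v\leq1/4$. The second sum in $C_1$ equals $2\lambda(w)F_VG_V\,(1/q-1)$. A sum of two minima is the least of four sums, hence
\[
\sum_{k\in V}\min\{f_k,\ F_W-f_k\}=2F_V\min\Big\{1,\ q-1,\ \frac q2-\theta\Big\}.
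\]
Adding the two parts, we obtain
\[
C_1=2\lambda(w)F_VG_V\,\min\Big\{\frac1q,\ \ q+\frac1q-2,\ \ \frac q2+\frac1q-1-\theta\Big\}.
\]
The first entry of this minimum is positive, and the third is at least $\sqrt2-5/4>0$. So $C_1\geq0$, with equality only if $F_V=F_W$. By symmetry $C_2\geq0$, with equality only if $G_V=G_W$.

\smallskip

\textsl{Outside $M$.} Let $k\in V$. If $x_k>0$, then $w=0$, so $L_k=b^k=0$ by Lemma \ref{lemgame}.iii). In all cases $L_kx_k=b^kx_k=0$, and likewise $L_lx_l=a^lx_l=0$ for $l\in W$. Since $|\min\{f_k,F_W-f_k\}|\leq f_k$, the first sum in $C_1$ vanishes, and so does the first sum in $C_2$. What remains is
\[
C_1+C_2=\frac12\sum_{k\in V}\sum_{l\in W}(a^l+b^k)\,f_kg_l .
\]
By Lemma \ref{lemgame}.iv), this is nonnegative, and zero only if $F_VG_W=0$.

\smallskip

We have shown that $C_1+C_2\geq0$, so it is zero almost surely. Consequently, almost surely,
\begin{equation}\label{eqstep3}
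F_V=F_W\ \text{ and }\ G_V=G_W\ \text{ on }M,\qquad F_VG_W=0\ \text{ outside }M.
\end{equation}

\medskip

\textbf{Step 4: the contradiction.} By i), $F_VG_W$ is the density of a probability $\widetilde\PP$. By (\ref{eqstep3}), it is carried by $M$. On $M$, equations (\ref{eqstep2}), (\ref{eqmass}) and (\ref{eqstep3}) give $|x|=4F_VG_W$ and
\[
v=w,\qquad s=\frac{f_1-f_2}{4F_V},\qquad r=\frac{g_3-g_4}{4G_W}.
\]
Outside $M$, $f_kg_l=0$ almost surely for all $k\in V$ and $l\in W$. Property i) therefore gives
\begin{equation}\label{eqmoments}
\begin{gathered}
\widetilde\E[s]=\tfrac14\,\E[(f_1-f_2)G_W]=0,\qquad \widetilde\E[r]=\tfrac14\,\E[F_V(g_3-g_4)]=0,\\
\widetilde\E[sr]=\tfrac1{16}\,\E[(f_1-f_2)(g_3-g_4)]=0 .
\end{gathered}
\end{equation}
Recall that, $\widetilde\PP$-almost surely, $d_1,d_2\geq0$, $d_1s=d_2r=0$ and $v=w$. There are four cases.
\begin{itemize}
\item If $s=r=0$, then $d_1=-1$, which is impossible.
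\item If $s\neq0$ and $r\neq0$, then $d_1=d_2=0$. Hence $s=r$ and $sr>0$.
\item If $s\neq0$ and $r=0$, then $D+s=0$ and $D-s\geq0$. Hence $s<0$.
\item If $s=0$ and $r\neq0$, then $r<0$ by symmetry.
\end{itemize}
So $sr\geq0$, and (\ref{eqmoments}) implies that $sr=0$ almost surely under $\widetilde\PP$. Only the last two cases are left, and in both of them $s+r<0$. This contradicts $\widetilde\E[s+r]=0$. $\hfill\Box$

\subsection{Proof of Corollary \ref{cormain}}

Take the game $\Gamma$ of Theorem \ref{thmain} and, if $|K|>4$, add states with zero payoffs and zero probability. Consider the games whose payoffs and prior are at distance less than $\eta$ from these; they form an open set. For any strategy profile and any $T$, the payoffs in such a game differ from those in $\Gamma_T$ by at most $C\eta$, where $C$ depends only on $\Gamma$ and $K$. If $4C\eta\leq\varepsilon_0$, a uniform $\varepsilon_0/2$-equilibrium of the perturbed game thus induces a uniform $\varepsilon_0$-equilibrium of $\Gamma$, and there is none. This proves the first point.

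The second point follows from Theorem \ref{thsst} if $m=2$, from Theorem \ref{thmain} if $m=3$, and from the majority argument of section \ref{secmodel} if $m\geq4$. $\hfill\Box$

\subsection{Remarks on the counterexample}

The posteriors that survive Steps 1 to 3 are the four points with $v=w$ and
\[
(s,r)\in\Big\{\Big(\frac1{20},\frac1{20}\Big),\ \Big(-\frac1{20},-\frac1{20}\Big),\ \Big(-\frac19,0\Big),\ \Big(0,-\frac19\Big)\Big\}.
\]
The prior lies in their convex hull, but it cannot be split between them if each coordinate is moved by its own player. This is the gap between convexity and bi-convexity studied by Aumann \& Hart \cite{AH}. In our game, however, both informed players know the whole state and either could move both coordinates. Steps 2 and 3 show that incentives alone prevent them from doing so.

\medskip

Two questions remain open.
\begin{itemize}
\item[i)] Equilibria exist with two states and may fail to exist with four. We do not know what happens with three.
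\item[ii)] The payoffs are explicit, but $N_0$ and $\varepsilon_0$ come from a compactness argument. We do not know how few actions Player 3 can have in a counterexample.
\end{itemize}

\section{The counterexample with partial monitoring}\label{secpm}

Let $\widehat\Gamma^N$ be the game $\Gamma^N$ in which each informed player also chooses, at every stage, a payoff-irrelevant number modulo 20. The informed players observe everything. Player 3 has partial monitoring: his signal after stage $n$ is only $(i_n,j_n)$.

If Player 3 observed the numbers, this game would be a cheap talk extension of $\Gamma^N$, and it would have no uniform $\varepsilon_0$-equilibrium for $N\geq N_0$. Hiding them lets Players 1 and 2 run the jointly controlled lottery of Aumann, Maschler \& Stearns in private. That imperfect monitoring can produce correlation was observed by Lehrer \cite{Lehrer}.

\begin{proposition}\label{proppm}
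If $N$ is a multiple of $40$, then $\widehat\Gamma^N$ has a uniform equilibrium.
\end{proposition}

\textbf{Proof.} For $\alpha,\beta\in\{-1,1\}$, let
\[
y^{\alpha\beta}=\tfrac1{40}\,(10+\alpha,\ 10-\alpha,\ 10+\beta,\ 10-\beta)\in Y_N .
\]
At these points $R_k=1/(6y_k)\geq20/33$ for every $k\in K$, with equality if $y_k=11/40$. If $\alpha=\beta$, then $d_1=d_2=0$, and every $L_k$ equals 1 whatever the actions of the informed players.

\medskip

\textbf{The main path:} At stage 1, both informed players choose their number uniformly. Let $\omega\in\{0,\dots,19\}$ be the sum modulo 20. Set $\zeta=1$ if $\omega<11$ and the state is 1 or 3, or if $\omega<9$ and the state is 2 or 4. Set $\zeta=-1$ otherwise. Neither player can change the law of $\zeta$ by himself.

At stage 2, both announce $\zeta$ with their binary action. If the announcements agree, Player 3 plays $y^{\zeta\zeta}$ forever. At all other stages of the main path, the informed players use a fixed action in $I\times J$, independent of the state.

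The posterior of Player 3 is exactly $y^{\zeta\zeta}$ and the others ignore his moves, so he gains at most $O(1/T)$ by deviating in the $T$-stage game. From stage 3 on, the stage payoffs do not depend on the actions of the informed players. In the states of $V$, Player 1 gets $-1$ and Player 2 at least $1/3+20/33=31/33$. In the states of $W$, the roles are exchanged.

\medskip

\textbf{Punishments:} If the announcements differ, Players 1 and 2 use stages 3 and 4 to announce the state; call their reports $k_1$ and $k_2$. A unilateral deviator is then either Player 1 in state $k_2$, or Player 2 in state $k_1$.

From then on Player 3 plays $y^{\alpha\beta}$, chosen as follows. If $k_1\in V$, then $\alpha$ is such that $y_{k_1}=11/40$. If $k_2\in W$, then $\beta$ is such that $y_{k_2}=11/40$. If these rules leave at least one of the two signs free, he takes $\alpha=\beta$. Moreover, Player 1 plays $k_1'$ if $k_1\in V$, and Player 2 plays $k_2'$ if $k_2\in W$.

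Assume that the deviator is Player 2, so that the state is $k_1$. If $k_1\in W$, then $\alpha=\beta$ and he gets $-1$. If $k_1\in V$, then $L_{k_1'}\leq1$ and he gets at most $31/33$. In both cases this is at most his payoff on the main path, whatever the value of $\zeta$. The case of Player 1 is symmetric.

So every deviation gains at most $O(1/T)$. The payoffs clearly converge, and the profile is a uniform equilibrium. $\hfill\Box$

\end{document}
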